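\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotic Consensus Beyond Aperiodic Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nowak showed that self-loops are not needed for asymptotic consensus if the
permanent links, which form the core, make every cluster leader aperiodic.
We replace this sufficient condition by necessary and sufficient ones, for
systems with bounded delays in which positive weights are bounded away from
zero.
For coordinated communication digraphs, with a changing or a fixed coordinator,
we classify all cores.
For completely reducible cluster digraphs we classify the cores whose terminal
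components are aperiodic.
The criteria are decidable in polynomial time, and they remain necessary for
synchronous systems if every leader lies on a cycle of the core.
For synchronous coordinated systems with aperiodic leaders, we also lower the
exponent of the minimal weight in the convergence rate from $O(n^4)$ to
$n^2-n+2$, where $n$ is the number of agents.
This is optimal up to an additive term $O(n)$.
\end{abstract}

\section{Introduction}

Agents that keep replacing their values by averages of the values they receive
tend to agree in the limit.
This rule is a standard model of flocking and opinion formation, and a standard
tool in sensor networks and load balancing.
Most convergence theorems for changing networks assume {\em self-confidence}:
each agent gives positive weight to its own latest value.
An agent whose memory is slow or faulty cannot always do so.

Nowak~\cite{Now13} showed that the network can take over the role of this
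memory.
He considered a {\em core\/} of links that are present at all times, and a
partition of the agents into clusters of which only the leaders listen to other
clusters.
If the closed walks of the core through each leader have lengths with greatest
common divisor~$1$, then three classical convergence theorems stay true.
They concern coordinated communication digraphs, digraphs with a fixed
coordinator, and completely reducible digraphs.

This paper asks for which cores these theorems are true.
Throughout, positive weights are bounded away from zero, and links outside the
core may have bounded delays.
It turns out that leaders need not be aperiodic.
The obstruction is a {\em pair\/} of leaders whose periods are not coprime and
which the core does not force into step.
We say that such leaders {\em clash}.
In terms of this notion we give an exact criterion for each of the three
theorems.
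The first two criteria apply to every core.
The third applies to every core whose terminal components are aperiodic.
The counterexamples that establish necessity use delays only if some leader
lies on no cycle of the core.

We then return to synchronous coordinated systems with aperiodic leaders and
study their speed.
Let $\alpha$ be the smallest positive weight, $m$ the number of clusters,
and~$T$ the exponent of the core.
Nowak bounds the rate of convergence by $1-\alpha^L/L$ with $L=(m-1)^2(T+1)$,
which can be of order~$n^4$ for $n$ agents.
We prove this bound with $L=\min\{m(T+1)-1,\ n^2-n+2\}$.
We also show that the two terms cannot be lowered below $(m-2)(T+1)$ and
$n^2-5n+8$, respectively.

Section~\ref{sec:prelim} contains the model and earlier work.
Section~\ref{sec:clash} defines clashing leaders, and Section~\ref{sec:waves}
connects them with executions.
The three criteria are proved in Sections~\ref{sec:coord}, \ref{sec:fixed},
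and~\ref{sec:red}.
Section~\ref{sec:rate} treats the rate of convergence, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Asymptotic Consensus}\label{sec:prelim}

\subsection{Computational Model}

The agents $i\in[n]=\{1,\dots,n\}$ update their values at times $t=1,2,\dots$
by
\begin{equation}\label{eq:update}
x_i(t)=\sum_{j=1}^n A_{i,j}(t)\,x_j\big(t-\Delta_{i,j}(t)\big)\enspace.
\end{equation}
A {\em setting\/} consists of row stochastic matrices~$A(t)$ whose positive
entries are at least some $\alpha>0$, the {\em minimal confidence}, and of
delays $\Delta_{i,j}(t)\in\{1,\dots,B\}$ for some~$B$.
It is {\em synchronous\/} if $B=1$.
Each choice of initial vectors $x(1-B),\dots,x(0)$ determines an {\em
execution}.
A setting {\em reaches asymptotic consensus\/} if every execution converges to
a vector~$x^*$ with equal entries.
Its {\em rate of convergence\/} is the supremum of
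$\limsup_t\lVert x(t)-x^*\rVert^{1/t}$ over all executions.

Let $M(t)$ and $\mu(t)$ be the largest and the smallest of the values $x_i(s)$
with $i\in[n]$ and $t-B<s\leq t$.
Then $M$ is nonincreasing and $\mu$ is nondecreasing.
An execution converges to consensus if and only if $\delta(t)=M(t)-\mu(t)$
tends to~$0$.

The {\em communication digraph\/} $G(t)$ has the edge $(i,j)$ if
$A_{i,j}(t)>0$.
A digraph is {\em $j$-coordinated\/} if every node reaches~$j$, and {\em
coordinated\/} if it has such a {\em coordinator\/}~$j$.
It is {\em completely reducible\/} if its weakly connected components are
strongly connected.
In that case a set of nodes has an outgoing edge if and only if it has an
incoming edge.

\subsection{Cores and Clusterings}

The notions in this subsection come from~\cite{Now13}.
Let $H$ be a digraph on~$[n]$.
A {\em clustering\/}~$\CC$ of~$H$ is a partition of~$[n]$ into {\em clusters},
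each with a distinguished {\em leader}, with two properties.
First, every node~$i$ reaches its leader~$\ell(i)$ by a path of~$H$ inside its
cluster.
Second, $H$ {\em respects\/}~$\CC$, which means that every edge leaving a
cluster starts at the leader of that cluster.
Every digraph has the trivial clustering into singletons.

An {\em $(H,\CC)$-setting\/} is a setting in which every $G(t)$ respects~$\CC$
and contains all edges of the {\em core\/}~$H$, these edges having delay~$1$.
For the trivial clustering, only the requirement on the core remains.

Let $\Lambda$ be the set of leaders and $m=|\Lambda|$.
The {\em cluster digraph\/}~$\bar G$ of~$G$ has node set~$\Lambda$ and an edge
$(\ell(i),\ell(j))$ for each edge $(i,j)$ of~$G$.
If $G$ contains~$H$ and respects~$\CC$, then one leader reaches another in~$G$
if and only if it does so in~$\bar G$.
The edges that occur in infinitely many $\bar G(t)$ form the
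digraph~$\bar G_\infty$.

\subsection{Walks and Periods}

The {\em period\/} $d(i)$ is the greatest common divisor of the lengths of the
closed walks of~$H$ through~$i$.
It is~$0$ if $i$ lies on no cycle, and we use the convention $\gcd(0,d)=d$.
The period is constant on strongly connected components.
Nodes and components of period~$1$ are {\em aperiodic}.
If $d(i)\geq1$, then every large multiple of~$d(i)$ is the length of a closed
walk through~$i$.
A strongly connected component of~$H$ is {\em terminal\/} if no edge of~$H$
leaves it.
Every node reaches a terminal component, and every terminal component contains
a leader.

\begin{thm}[Wielandt \cite{Wie50}, Schwarz \cite{Sch70}]\label{thm:powers}
Let $w(1)=0$ and $w(k)=k^2-2k+2$ for $k\geq2$.
A strongly connected aperiodic digraph with $k$ nodes has walks of every length
at least $w(k)$ between any two nodes.
For an arbitrary digraph with $n$ nodes, the Boolean powers of the adjacency
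matrix are periodic from the exponent $(n-1)^2+1$ on, and their period is the
least common multiple of the nonzero periods of the nodes.
\end{thm}

If all leaders are aperiodic, the {\em exponent\/} $T=T(H)$ is the least
nonnegative integer such that, whenever a node~$i$ reaches a leader~$l$ in~$H$,
it does so by walks of every length at least~$T$.
This is the definition of~\cite{Now13} restricted to walks that end in leaders,
which can only make $T$ smaller.

\subsection{Related Work}

Under self-confidence, Cao, Morse, and Anderson~\cite{CMA08} proved asymptotic
consensus for coordinated digraphs.
The completely reducible case extends Moreau's theorem on bidirectional
digraphs~\cite{Mor05}; see Hendrickx and Tsitsiklis~\cite{HT13} and Touri and
Nedi\'c~\cite{TN14}.
Charron-Bost~\cite{CB13} treats both cases with bounded delays.
Our starting point is the following generalization.

\begin{thm}[Nowak \cite{Now13}]\label{thm:nowak}
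Suppose that all leaders are aperiodic.
A synchronous $(H,\CC)$-setting reaches asymptotic consensus if
\begin{itemize}
\item[(a)] every $G(t)$ is coordinated, or in particular
\item[(b)] all $G(t)$ have a common coordinator, or if
\item[(c)] every $\bar G(t)$ is completely reducible and $\bar G_\infty$ is
weakly connected.
\end{itemize}
\end{thm}

The rate bounds stated in~\cite{Now13} are $1-\alpha^L/L$, with
$L=(m-1)^2(T+1)$ in case~(a) and $L=(m-1)(T+1)$ in case~(b).\footnote{The
statements in~\cite{Now13} count clusters, while the proofs count agents.
We compare with the statements, which give the smaller exponents.}
For self-confident systems, Charron-Bost, F\"ugger, and Nowak~\cite{CFN15}
later obtained an exponent linear in the number of agents, also with bounded
delays.
They follow the supports of two rows of the matrix product, and our upper bound
in Section~\ref{sec:rate} adapts this argument to cores.

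Without any assumption on diagonals, Blondel and Olshevsky~\cite{BO14}
characterized the compact sets of stochastic matrices for which all products
reach consensus.
Their condition is the absence of two cyclic sequences of sets that avoid each
other, and they showed that it is NP-hard to decide for finite sets.
The waves that we use below are a variant of these sequences.
What we add is that, for the classes defined by a core, the search for them
reduces to arithmetic conditions on pairs of leaders.
Other sufficient conditions without self-confidence come from semigroups that
extend the Sarymsakov class~\cite{XLCJB19,Hsu26}.
Lu, Atay, and Jost~\cite{LAJ11} showed that arithmetic patterns in the delays,
including those of self-links, can lead to periodic behavior.

\section{Clashing Leaders}\label{sec:clash}

From now on, $H$ is an arbitrary digraph on~$[n]$ and $\CC$ is a clustering
of~$H$.
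Put $\nu=n^2\cdot n!$ and write $i\Rightarrow j$ if $H$ has a walk of
length~$\nu$ from~$i$ to~$j$.
By Theorem~\ref{thm:powers}, every positive multiple of~$\nu$ defines the same
relation.
In particular, the relation is transitive.

Two distinct leaders $l$ and $l'$ {\em clash\/} if
\[
\gcd\big(d(l),d(l')\big)\neq1,\qquad l\not\Rightarrow l',\qquad\text{and}\qquad
l'\not\Rightarrow l\enspace.
\]
An aperiodic leader clashes with no other leader.
Let $D(l)$ be the set of leaders that $l$ reaches in~$H$, including~$l$.
A set $U\subseteq\Lambda$ is {\em closed\/} if $D(l)\subseteq U$ for all
$l\in U$.
We will use three conditions:
\begin{itemize}
\item[(C1)] Every terminal component of~$H$ is aperiodic.
\item[(C2)] If $l$ and $l'$ clash, then every terminal component is reachable
in~$H$ from $l$ or from~$l'$.
\item[(C3)] If $l$ and $l'$ clash, then $D(l)\cap D(l')\neq\emptyset$.
\end{itemize}
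The relation $\Rightarrow$ can be computed with $O(n\log n)$ Boolean matrix
products by repeated squaring.
Hence the conditions can be checked in polynomial time.

The next two lemmas explain the definition.
A {\em wave\/} is a sequence $X=(X_t)_{t\in\IZ}$ of subsets of~$[n]$ such that
$j\in X_{t-1}$ whenever $i\in X_t$ and $(i,j)$ is an edge of~$H$.
Unions of waves are waves.
The {\em trace\/} $\tr X$ is the set of leaders that lie in~$X_t$ for
infinitely many $t>0$.
It is closed, and it contains $\ell(i)$ whenever $i\in X_t$ for infinitely many
$t>0$.
The wave is {\em full\/} at time~$t$ if $\tr X\subseteq X_t$.

Suppose that $d(i)\geq1$ and that $i\in X_t$ for infinitely many positive
$t\equiv a\pmod{d(i)}$.
Following long closed walks through~$i$, we get
\begin{equation}\label{eq:recur}
i\in X_t\qquad\text{for all }t\equiv a\pmod{d(i)}\enspace.
\end{equation}
In particular, an aperiodic leader of the trace lies in every~$X_t$, and so
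does every node that it reaches in~$H$.

\begin{lem}\label{lem:full}
If no two leaders of $\tr X$ clash, then $X$ is full at infinitely many
positive times.
\end{lem}
\begin{proof}
Choose an inclusion-minimal set $S\subseteq\tr X$ such that every
$l\in\tr X\setminus S$ satisfies $s\Rightarrow l$ for some $s\in S$.
If $s\Rightarrow s'$ held for distinct $s,s'\in S$, then transitivity would
allow us to drop~$s'$.
Since there is no clashing pair, the members of~$S$ therefore have pairwise
coprime periods.

For each $s\in S$, choose $a_s$ such that $s\in X_t$ for infinitely many
positive $t\equiv a_s\pmod\nu$.
If all periods in~$S$ are nonzero, they divide~$\nu$, and the Chinese remainder
theorem gives an~$a$ with $a\equiv a_s\pmod{d(s)}$ for all $s\in S$.
If some $s\in S$ has period~$0$, then all other members of~$S$ have period~$1$,
and we put $a=a_s$.
In both cases, \eqref{eq:recur} shows that $S\subseteq X_t$ for infinitely many
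positive $t\equiv a\pmod\nu$.

Let $t$ be one of these times and let $t+k\nu$ be a later one.
Every leader of $\tr X\setminus S$ is the end of a walk of length~$k\nu$ that
starts in $S\subseteq X_{t+k\nu}$.
So $X$ is full at time~$t$.
\end{proof}

For a leader~$l$ and integers $a$ and $N\geq1$, let $W(l,a,N)_t$ be the set of
ends of the walks of~$H$ that start in~$l$ and have a length $k\geq0$ with
$t+k\equiv a\pmod N$.
This is a periodic wave with trace~$D(l)$.
If $N$ divides~$d(l)$, it contains~$l$ exactly at the times
$t\equiv a\pmod N$.

\begin{lem}\label{lem:hide}
If $l$ and $l'$ clash, then there are periodic waves $W$ and $W'$ with traces
$D(l)$ and $D(l')$ such that no set $W_t\cup W'_t$ contains both $l$ and~$l'$.
\end{lem}
\begin{proof}
If neither leader reaches the other, choose a common divisor $N\geq2$ of their
periods and take $W=W(l,0,N)$ and $W'=W(l',1,N)$.

Otherwise we may assume that there is a walk of some length~$k$ from $l$
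to~$l'$.
Take $W=W(l,0,\nu)$ and $W'=W(l',-k,\nu)$, so that $W'_t\subseteq W_t$ for
all~$t$.
Suppose that $l,l'\in W_t$.
Then there are a closed walk at~$l$, possibly empty, and a walk from $l$
to~$l'$ whose lengths are both congruent to~$-t$ modulo~$\nu$.
Traverse the first one $\nu-1$ times and then the second one.
The total length is a positive multiple of~$\nu$, which contradicts
$l\not\Rightarrow l'$.
\end{proof}

\section{Waves and Executions}\label{sec:waves}

A failure of consensus gives rise to two waves, and two waves give rise to a
failure of consensus.
This section makes both directions precise.

\subsection{Stalled Executions}

A {\em stalled execution\/} is a sequence $(A(t),\Delta(t),x(t))_{t\in\IZ}$
that satisfies~\eqref{eq:update} and the requirements on $(H,\CC)$-settings at
all times, and that has $M(t)=1$ and $\mu(t)=0$ for all~$t$.
We will obtain stalled executions as pointwise limits.
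Since matrix entries lie in $\{0\}\cup[\alpha,1]$, the digraph at any given
time is eventually constant along a convergent sequence, and so are the delays.
The first lemma is a standard compactness argument.

\begin{lem}\label{lem:compact}
Let $\mathcal G$ be a set of digraphs such that no stalled execution has all
its communication digraphs in~$\mathcal G$.
Then every $(H,\CC)$-setting with communication digraphs in~$\mathcal G$
reaches asymptotic consensus with a rate of convergence less than~$1$.
\end{lem}
\begin{proof}
It suffices to find an~$L$ such that $\delta(t+L)\leq\delta(t)/2$ for all~$t$
and all executions of the setting.
If there is none, then for each $k\geq1$ some execution has
$\delta(t+2k^2)>\delta(t)/2$ for some~$t$.
Cut $[t,t+2k^2]$ into $k$ intervals of length~$2k$.
On one of them, $\delta$ keeps at least the fraction $2^{-1/k}$ of its value.
Shift this interval to $[-k,k]$, and change the values affinely so that
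$M(-k)=1$ and $\mu(-k)=0$.
As $k\to\infty$, a subsequence converges pointwise to a stalled execution with
digraphs in~$\mathcal G$, a contradiction.
\end{proof}

\begin{lem}\label{lem:stalled}
Assume (C1).
In a stalled execution, put $X_t=\{i: x_i(t)=1\}$ and $Y_t=\{i: x_i(t)=0\}$.
\begin{itemize}
\item[(a)] $X$ and $Y$ are waves with nonempty disjoint traces.
\item[(b)] For all large~$t$, if $X$ is full at time~$t$, then no edge of
$\bar G(t)$ leaves $\tr X$.
The same holds for~$Y$.
\item[(c)] If (C2) holds, then neither trace contains a clashing pair.
\end{itemize}
\end{lem}
\begin{proof}
All values lie in $[0,1]$.
So if $i\in X_t$ and $(i,j)$ is an edge of~$G(t)$, then
$j\in X_{t-\Delta_{i,j}(t)}$, and likewise for~$Y$.
Hence $X$ and $Y$ are waves.
Their traces are nonempty because the values $0$ and $1$ occur within any $B$
consecutive times.
If the traces met, their intersection would be closed and would contain a
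leader of a terminal component.
By (C1) and~\eqref{eq:recur}, this leader would lie in $X_t\cap Y_t$, which is
empty.
This proves~(a).

For large~$t$, every node of $X_{t-1}\cup\dots\cup X_{t-B}$ occurs in~$X$ at
infinitely many positive times, so its leader belongs to $\tr X$.
If $X$ is full at such a time, all edges of~$G(t)$ that start in $\tr X$ end in
these nodes.
Since $G(t)$ respects~$\CC$, this proves~(b).

Each trace contains a leader of a terminal component.
That component is not reachable from the other trace, since the traces are
closed and disjoint.
This proves~(c).
\end{proof}

\subsection{Settings from Waves}

Let $X$ and $Y$ be periodic waves with nonempty disjoint traces.
By periodicity, $i\in X_t$ implies $\ell(i)\in\tr X$, and likewise for~$Y$.
In particular, $X_t\cap Y_t=\emptyset$.
Call a leader {\em free\/} at time~$t$ if it is not in $X_t\cup Y_t$.

\begin{lem}\label{lem:build}
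For each~$t$, let $F_t\subseteq\Lambda$ contain the leaders that are free at
time~$t$.
There is an $(H,\CC)$-setting that does not reach asymptotic consensus and in
which, at every time~$t$:
\begin{itemize}
\item[(a)] every free leader has an edge to every leader of~$F_t$;
\item[(b)] every leader in~$X_t$ reaches all of $\tr X$, and every leader
in~$Y_t$ reaches all of $\tr Y$;
\item[(c)] every edge of $\bar G(t)$ belongs to~$\bar H$, is given by (a), or
has both ends in the same trace.
\end{itemize}
If every leader lies on a cycle of~$H$, the setting is synchronous.
\end{lem}
\begin{proof}
Start with $H$ and the edges in~(a), all with delay~$1$.
Give every leader in~$X_t$ an edge of delay~$1$ to each node of~$X_{t-1}$.
Give it also an edge to each $l\in\tr X\setminus X_{t-1}$ with $d(l)=0$, whose
delay is the least $k\geq1$ with $l\in X_{t-k}$.
These last edges are not in~$H$, and their delays are bounded by the period
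of~$X$.
Do the same for~$Y$.

Properties (a) and (c) hold by construction.
For~(b), let $l\in\tr X$.
If $d(l)=0$, every leader in~$X_t$ has an edge to~$l$.
Otherwise, pick $s\geq t$ with $l\in X_s$ and follow a cycle through~$l$ for
$s-t+1$ steps.
This gives a node of~$X_{t-1}$ that reaches~$l$.
The argument for $Y$ is the same.
It also shows that the leaders in $X_t\cup Y_t$ have outgoing edges.
Free leaders have them by~(a), and all other nodes have them in~$H$.

Let every node weight its outgoing edges equally.
Choose initial values that are $1$ on~$X_t$ and $0$ on~$Y_t$.
By induction these equalities hold at all times, so consensus is not reached.
\end{proof}

\section{Coordinated Communication Digraphs}\label{sec:coord}

We can now determine the cores for which Theorem~\ref{thm:nowak}(a) holds.

\begin{thm}\label{thm:coord}
The following are equivalent:
\begin{itemize}
\item[(i)] Every $(H,\CC)$-setting whose communication digraphs are coordinated
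reaches asymptotic consensus.
\item[(ii)] Conditions (C1), (C2), and (C3) hold.
\end{itemize}
In this case each such setting has a rate of convergence less than~$1$.
If every leader lies on a cycle of~$H$, the equivalence stays true when (i) is
restricted to synchronous settings.
\end{thm}

\begin{cor}\label{cor:coprime}
Suppose that the terminal components of~$H$ are aperiodic and that the periods
of the leaders are pairwise coprime.
Then every $(H,\CC)$-setting with coordinated communication digraphs reaches
asymptotic consensus.
\end{cor}

Theorem~\ref{thm:nowak}(a) is the case of Corollary~\ref{cor:coprime} in which
all periods are~$1$ and there are no delays.
The corollary also admits one leader that lies on no cycle, provided that it
has an outgoing edge in the core and all other leaders are aperiodic.

\begin{ex}\label{ex:cycles}
Let the clusters be $p$ single nodes with self-loops and $k$ directed cycles of
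lengths $d_1,\dots,d_k\geq2$.
The leader of each cycle has one further edge in the core, to one of the $p$
single nodes.
A cycle of length~$d$ models an agent that reads its own memory with delay~$d$.
Two cycle leaders clash if and only if their periods are not coprime, and
together they reach at most two terminal components.
So for $p\geq3$, coordination guarantees consensus if and only if
$d_1,\dots,d_k$ are pairwise coprime.
For instance, the lengths $2,3,5$ are safe and the lengths $2,3,4$ are not.
\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Assume~(ii).
By Lemma~\ref{lem:compact}, we only have to exclude a stalled execution with
coordinated digraphs.
Let $X$ and $Y$ be its waves from Lemma~\ref{lem:stalled}.
Neither trace contains a clashing pair.
The traces are closed and disjoint, so by (C3) no leader of one clashes with a
leader of the other.
By Lemma~\ref{lem:full}, the wave $X\cup Y$ is full at arbitrarily large
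times~$t$.
For large~$t$, the set $Y_t$ misses $\tr X$ and the set $X_t$ misses $\tr Y$.
Hence $X$ and $Y$ are full at a common large time~$t$.
By Lemma~\ref{lem:stalled}(b), the digraph $\bar G(t)$ then has two disjoint
nonempty sets without outgoing edges.
So $G(t)$ is not coordinated, a contradiction.

For the converse, we give a counterexample for each condition.
All three are synchronous if every leader lies on a cycle.

{\em (C1) fails.}
Let $K$ be a terminal component that is not aperiodic, and let $j\in K$ be a
leader.
Add to~$H$ an edge from every leader outside~$K$ to~$j$.
If $d(j)=0$, then $K=\{j\}$, and we also add a self-loop of delay~$2$ at~$j$.
Use this $j$-coordinated digraph at all times, with equal weights.
If $d(j)=0$, the value of~$j$ can alternate forever.
If $d(j)\geq2$, start with the indicator vector of a cyclic class of~$K$.
The values on~$K$ then rotate through the cyclic classes forever.

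{\em (C2) fails.}
Let $l$ and $l'$ clash, and let $K$ be a terminal component that neither of
them reaches.
Take $W$ and $W'$ from Lemma~\ref{lem:hide}, and apply Lemma~\ref{lem:build}
with $X=W\cup W'$, $Y_t=K$, and $F_t=\Lambda$.
At every time, one of $l,l'\in\tr X$ is free.
So every leader outside~$K$ is free or reaches a free leader, and therefore
reaches~$K$.
Every node of~$K$ is thus a coordinator at all times.

{\em (C3) fails.}
Let $l$ and $l'$ clash with $D(l)\cap D(l')=\emptyset$.
Apply Lemma~\ref{lem:build} with $X=W$, $Y=W'$, and $F_t=\Lambda$.
At every time~$t$, one of the two leaders is free, say~$l$.
The leaders in~$X_t$ reach~$l$, while the free leaders and the leaders in~$Y_t$
reach~$l'$.
So $G(t)$ is $l'$-coordinated.
\end{proof}

\section{Communication Digraphs with a Fixed Coordinator}\label{sec:fixed}

Only the last counterexample needed a changing coordinator.
Accordingly, (C3) disappears when the coordinator is fixed.

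\begin{thm}\label{thm:fixed}
The following are equivalent:
\begin{itemize}
\item[(i)] Every $(H,\CC)$-setting whose communication digraphs have a common
coordinator reaches asymptotic consensus.
\item[(ii)] Conditions (C1) and (C2) hold.
\end{itemize}
In this case each such setting has a rate of convergence less than~$1$.
If every leader lies on a cycle of~$H$, the equivalence stays true when (i) is
restricted to synchronous settings.
\end{thm}

This class of cores is strictly larger than that of Theorem~\ref{thm:coord}.
In Example~\ref{ex:cycles}, take $p=2$ and attach one cycle of length~$2$ to
each of the two single nodes.
Then (C1) and (C2) hold, but (C3) does not.

\begin{proof}
The first two counterexamples in the proof of Theorem~\ref{thm:coord} show that
(i) implies~(ii).
Now assume~(ii), fix a node~$j$, and consider a stalled execution with
$j$-coordinated digraphs.
By Lemmas~\ref{lem:full} and~\ref{lem:stalled}, each of the two traces has no
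outgoing edge in some~$\bar G(t)$.
Both must then contain~$\ell(j)$, although they are disjoint.
Lemma~\ref{lem:compact} completes the proof.
\end{proof}

\section{Completely Reducible Cluster Digraphs}\label{sec:red}

Under complete reducibility, parts of the network may be cut off from each
other for arbitrarily long times.
This creates a second kind of obstruction.

An {\em island\/} is the set of leaders of a weakly connected component of~$H$.
It is {\em anchored\/} if each of its leaders is reachable in~$H$ from an
aperiodic leader, possibly itself.
A {\em shelter\/} is either a set $D(l)\cup D(l')$ for a clashing pair $l,l'$,
or an island that is not anchored.
There are $O(n^2)$ shelters, and they can be listed in polynomial time.

\begin{thm}\label{thm:red}
Assume (C1).
The following are equivalent:
\begin{itemize}
\item[(i)] Every $(H,\CC)$-setting in which all $\bar G(t)$ are completely
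reducible and $\bar G_\infty$ is weakly connected reaches asymptotic consensus.
\item[(ii)] No two shelters are disjoint.
\end{itemize}
If every leader lies on a cycle of~$H$, the equivalence stays true when (i) is
restricted to synchronous settings.
\end{thm}

\begin{cor}\label{cor:red}
Assume (C1), and suppose that some leader is reachable in~$H$ from all leaders
that are not aperiodic.
Then statement (i) of Theorem~\ref{thm:red} holds.
\end{cor}

Indeed, every shelter is closed and contains a leader that is not aperiodic.
Theorem~\ref{thm:nowak}(c) is the synchronous case without any such leaders.

In Example~\ref{ex:cycles}, condition~(ii) holds if and only if all cycles are
attached to the same single node, whatever their lengths.
So neither of the criteria in Theorems~\ref{thm:coord} and~\ref{thm:red}
implies the other.

The remainder of the section proves Theorem~\ref{thm:red}.

\subsection{Sufficiency}

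Consider a setting as in~(i) and an execution that does not converge to
consensus.
After an affine change of values, $M(t)\to1$ and $\mu(t)\to0$.
A {\em limit\/} of the execution is a pointwise limit~$\omega$ of its shifts by
times that tend to infinity.
Every sequence of such times has a subsequence that yields a limit.
Every limit is a stalled execution with completely reducible cluster digraphs.
We mark its values, digraphs, and waves with the superscript~$\omega$.

\begin{lem}\label{lem:islands}
If $U=\tr X^\omega$ contains no shelter, then $U$ is a union of islands and
$U\subseteq X^\omega_t$ for all $t\in\IZ$.
\end{lem}
\begin{proof}
The set $U$ is closed, so it contains no clashing pair.
By Lemmas~\ref{lem:full} and~\ref{lem:stalled}(b), it has no outgoing edge in
some $\bar G^\omega(t)$.
By complete reducibility, it has no incoming edge there either.
This digraph contains~$\bar H$, so $U$ is a union of islands.
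All of them are anchored, and the last claim follows from~\eqref{eq:recur}.
\end{proof}

\begin{lem}\label{lem:shelter}
For every limit~$\omega$, the set $\tr X^\omega$ contains a shelter.
\end{lem}
\begin{proof}
Suppose not, and choose a counterexample~$\omega$ for which $U=\tr X^\omega$
has the fewest elements.
By Lemmas~\ref{lem:stalled}(a) and~\ref{lem:islands}, the set $U$ is a union of
islands that is neither empty nor all of~$\Lambda$.
Put $Z=\{i:\ell(i)\notin U\}$.

We have $x^\omega_i(t)<1$ for all $i\in Z$ and all large~$t$.
Hence there are a constant $c<1$ and times $t_k\to\infty$ such that the
original execution has $x_i(t)\leq c$ for $i\in Z$ and $t_k-B<t\leq t_k$.
Let $s_k$ be the first time after~$t_k$ at which the cluster digraph has an
edge between $U$ and $\Lambda\setminus U$, in either direction.
This time exists because $\bar G_\infty$ is weakly connected.
Strictly between $t_k$ and $s_k$, the agents in~$Z$ only read values of agents
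in~$Z$, so their values stay at most~$c$.
Let $\omega'$ be a limit along a subsequence of the times~$s_k$.
Then
\begin{equation}\label{eq:low}
x^{\omega'}_i(t)\leq c\qquad\text{for }i\in Z\text{ and }-B\leq t<0\enspace.
\end{equation}

By (C1), each leader outside~$U$ reaches an aperiodic leader in its own island,
and that leader lies in~$Z$.
By \eqref{eq:recur} and~\eqref{eq:low}, the aperiodic leader is not in the
closed set $\tr X^{\omega'}$.
Therefore $\tr X^{\omega'}\subseteq U$.
So $\omega'$ is a counterexample as well, and minimality gives
$\tr X^{\omega'}=U$.
Lemma~\ref{lem:islands} now yields $U\subseteq X^{\omega'}_0$.

On the other hand, $\bar G^{\omega'}(0)$ has an edge between $U$ and its
complement.
By complete reducibility it has an edge that leaves~$U$.
So some leader of~$U$ reads an agent of~$Z$ at time~$0$.
By~\eqref{eq:low}, the new value of this leader is less than~$1$, a
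contradiction.
\end{proof}

Applied to the execution $1-x$, Lemma~\ref{lem:shelter} shows that
$\tr Y^\omega$ contains a shelter too.
The two traces are disjoint, so (ii) fails.
Hence (ii) implies~(i).

\subsection{Necessity}

\begin{lem}\label{lem:shelterwave}
Every shelter~$U$ is the trace of a periodic wave that is not full at time~$0$,
and that is never full unless $U$ is an island.
\end{lem}
\begin{proof}
If $U$ comes from a clashing pair, take the wave $W\cup W'$ of
Lemma~\ref{lem:hide}.
Otherwise $U$ is an island containing a leader that no aperiodic leader
reaches.
Among the leaders that reach it, choose $l_0$ with $D(l_0)$ as large as
possible.
Then $d(l_0)\neq1$, and every leader that reaches~$l_0$ lies in~$D(l_0)$.
Let $N\geq2$ divide~$d(l_0)$.
Take the union of $W(l_0,1,N)$ and of the waves $W(l,0,1)$ for
$l\in U\setminus D(l_0)$.
Its trace is~$U$, and it contains~$l_0$ only at the times $t\equiv1\pmod N$.
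\end{proof}

Let $U$ and $U'$ be disjoint shelters, with waves $X$ and $Y$ from
Lemma~\ref{lem:shelterwave}.
Obtain $F_t$ from~$\Lambda$ by removing~$U$ if $X$ is full at time~$t$, and
removing~$U'$ if $Y$ is full at time~$t$.
No free leader is removed, so Lemma~\ref{lem:build} gives a setting that does
not reach asymptotic consensus.

A removed set is an island.
By parts (b) and (c) of Lemma~\ref{lem:build}, it is strongly connected in
$\bar G(t)$ and has neither incoming nor outgoing edges.
A leader of~$F_t$ that is not free belongs to the trace of a wave that is not
full, so it reaches a free leader.
Free leaders have edges to all of~$F_t$, so $F_t$ is empty or strongly
connected.
Thus $\bar G(t)$ is completely reducible.
At the common multiples of the periods of $X$ and~$Y$ we have $F_t=\Lambda$.
Some strongly connected cluster digraph therefore occurs infinitely often, and
$\bar G_\infty$ is strongly connected.
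So (i) fails, which completes the proof of Theorem~\ref{thm:red}.

\section{Rate of Convergence for Aperiodic Cores}\label{sec:rate}

We now take up the hypotheses of Theorem~\ref{thm:nowak}(a).
Let $r\leq m$ be the number of strongly connected components of~$H$ that
contain a leader.

\begin{thm}\label{thm:upper}
Let $n\geq2$, and suppose that all leaders are aperiodic.
A synchronous $(H,\CC)$-setting with coordinated communication digraphs and
minimal confidence~$\alpha$ has a rate of convergence of at most
$1-\alpha^L/L$, where
\[
L=\min\big\{r(T+1)-1,\ n^2-n+2\big\}\enspace.
\]
\end{thm}

Both terms are nearly optimal, even for a fixed coordinator.

\begin{thm}\label{thm:lower}
In each of the two cases below there are a pair $(H,\CC)$ with aperiodic
leaders and a constant~$C$ with the following property.
For all small $\alpha>0$, some synchronous $(H,\CC)$-setting with a fixed
coordinator and minimal confidence~$\alpha$ has a rate of convergence of at
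least $1-C\alpha^\kappa$.
\begin{itemize}
\item[(a)] The number of clusters $m\geq4$ and the exponent $T\geq0$ are
prescribed, and $\kappa=(m-2)(T+1)$.
\item[(b)] The number of agents $n\geq4$ is prescribed, and
$\kappa=n^2-5n+8$.
\end{itemize}
\end{thm}

If the core consists of the self-loops at all nodes, then $r=n$ and $T=0$.
Theorem~\ref{thm:upper} then gives the value $L=n-1$ known from~\cite{CFN15}.

\subsection{Upper Bound}

Let $K_1,\dots,K_r$ be the components that contain leaders.
The {\em blocks\/} $V_k=\{i:\ell(i)\in K_k\}$ partition~$[n]$.
We have $K_k\subseteq V_k$, because a path from a node to a leader passes
through the node's own leader.
It follows that every node of~$V_k$ has an edge of~$H$ into~$V_k$.

Let $T_k\leq T$ be the least nonnegative integer such that $H$ has walks of all
lengths at least~$T_k$ from every node of~$V_k$ to every leader of~$V_k$.
A node of~$V_k$ reaches~$K_k$ in at most $|V_k|-|K_k|$ steps.
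The function~$w$ of Theorem~\ref{thm:powers} satisfies
$w(a)+w(b)+1\leq w(a+b)$.
Hence $T_k\leq w(|K_k|)+|V_k|-|K_k|\leq w(|V_k|)$, and
\begin{equation}\label{eq:sum}
\sum_{k=1}^r(T_k+1)\leq w(n)+1=n^2-2n+3\enspace.
\end{equation}

Extend the setting to times $t\leq0$ by repeating~$A(1)$.
Fix a time~$t$ and two agents.
Let $S_s$ and $S'_s$ be the supports of their rows in the product
$A(t)\cdots A(t-s+1)$ of $s$ matrices.
Thus $S_{s+1}$ is the set of out-neighbors of~$S_s$ in $G(t-s)$.
Once the two supports intersect, they do so at all later steps.
We show that they intersect by step~$L$.

Let $I_s$ be the set of those~$k$ for which $V_k$ meets
$S_0\cup\dots\cup S_s$, and define $I'_s$ in the same way.
If $k\in I_s$, then the first support contains all leaders of~$V_k$ from step
$s+T_k$ on, and likewise for~$I'_s$.
Let $\sigma\leq\infty$ be the first step with $I_\sigma\cap I'_\sigma\neq
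\emptyset$.
Let $e_k$ be the first step~$s$ with $k\in I_s\cup I'_s$, if there is one.

\begin{lem}\label{lem:cover}
Every integer $s$ with $0\leq s<\sigma$ lies in one of the intervals
$[e_k,e_k+T_k]$.
\end{lem}
\begin{proof}
This is clear for $s=0$.
Suppose that it fails for some $s\geq1$.
Then $s-1\geq e_k+T_k$ for all $k\in I_{s-1}\cup I'_{s-1}$.
So $S_{s-1}$ contains all leaders of $\bigcup_{k\in I_{s-1}}V_k$, and
$S'_{s-1}$ contains all leaders of $\bigcup_{k\in I'_{s-1}}V_k$.
These two unions are disjoint, so the coordinated digraph $G(t-s+1)$ has an
edge that leaves one of them.
This edge starts at a leader.
Hence $I_s$ or $I'_s$ gains an index~$k$.
As $s<\sigma$, this index is new to both sets, and $s=e_k$.
This is a contradiction.
\end{proof}

If $\sigma>0$, two of the intervals start at~$0$.
Lemma~\ref{lem:cover} therefore gives $\sigma\leq(r-1)(T+1)$, which also holds
for $\sigma=0$.
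The supports share a leader at step $\sigma+T\leq r(T+1)-1$.

For the second bound, take $k\in I_\sigma\cap I'_\sigma$ and put
$s^*=\max\{\sigma,e_k+T_k\}$.
As $e_k\leq\sigma$, the intervals of Lemma~\ref{lem:cover} cover all of
$0,\dots,s^*-1$.
So $s^*\leq n^2-2n+3$ by~\eqref{eq:sum}.
One support contains all leaders of~$V_k$ from step~$s^*$ on.
The other one meets~$V_k$ at step~$s^*$, so it contains a leader of~$V_k$ at
most $n-1$ steps later.
Hence the supports intersect by step $n^2-n+2$.

Any two rows of a product of $L$ consecutive matrices thus have a common column
in which both entries are at least~$\alpha^L$.
This gives $\delta(t+L)\leq(1-\alpha^L)\,\delta(t)$ for all $t\geq0$.
Theorem~\ref{thm:upper} follows from $(1-\alpha^L)^{1/L}\leq1-\alpha^L/L$.

\subsection{Lower Bounds}

Both constructions have a node~$z$ whose only outgoing edge is its self-loop.
At each time, every other node has one {\em heavy\/} outgoing edge, which does
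not end in~$z$.
Its other outgoing edges are {\em light}.
Light edges get the weight $\alpha\leq1/n$, and the heavy edge gets the
remaining weight, which is at least~$\alpha$.
We also designate a {\em home\/} $u_t\neq z$ for each time~$t$.
A {\em route\/} is a sequence of nodes $i_t,i_{t-1},\dots$ in which each
$(i_s,i_{s-1})$ is an edge of~$G(s)$.
It is at home at time~$s$ if $i_s=u_s$.

\begin{lem}\label{lem:slow}
Suppose that
\begin{itemize}
\item[(a)] every route of $Q$ heavy edges is at home at some time after its
start, and
\item[(b)] every route that starts at home and reaches~$z$ without returning
home has at least $\kappa$ light edges.
\end{itemize}
Let $\alpha<1/(nQ)$.
Then the execution with $x_z(0)=0$ and all other initial values equal to~$1$
satisfies $x_z(t)=0$ and $x_{u_t}(t)\geq\big(1-(nQ\alpha)^\kappa\big)^t$ for
all~$t$.
\end{lem}
\begin{proof}
Draw a random route from $i_t=u_t$ down to time~$0$, using the weights as
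transition probabilities.
Then $x_{u_t}(t)$ is the probability that it avoids~$z$.
By~(a), from any position other than~$z$, the probability that the route uses a
light edge before it next arrives at home is at most $nQ\alpha$.
By~(b) and the Markov property, each excursion from home ends in~$z$ with
conditional probability at most $(nQ\alpha)^\kappa$.
There are at most $t$ excursions.
\end{proof}

To prove Theorem~\ref{thm:lower}, it remains to construct $z$-coordinated
digraphs that do not depend on~$\alpha$ and satisfy the hypotheses of
Lemma~\ref{lem:slow}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $q=m-2$.
The clusters are $\{z\}$ and $q+1$ directed paths.
Each path has $T$ edges and runs from its {\em entry\/} to its leader.
The core consists of these paths and of self-loops at all leaders, so its
exponent is~$T$.
Home is always the entry of the first path.

Divide time into epochs of $E=\kappa+T+1$ steps.
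In each epoch one path is {\em idle}, and the others hold the positions
$1,\dots,q$.
The first path always holds position~$1$.
Between two epochs, the idle path trades places with the path in position~$p$,
where $p$ runs cyclically through $2,\dots,q$.
Each path except the first is then idle in every $q$th epoch.
The digraphs are as follows.
\begin{itemize}
\item Every node of the first path has a heavy edge to home.
\item Every node in the positions $2,\dots,q$ has a heavy self-loop.
\item The $T$ edges of the idle path are heavy, and its leader has a heavy edge
to home.
\item The leader in position $p<q$ has a light edge to the entry in position
$p+1$.
The leader in position~$q$ has a light edge to~$z$.
\item All remaining core edges of the paths are light.
\end{itemize}
These digraphs respect the clustering and are $z$-coordinated.
A route of heavy edges arrives at home at the latest during the next complete
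epoch in which its path is idle.
So hypothesis~(a) of Lemma~\ref{lem:slow} holds with $Q=(q+1)E$.

Consider a route as in hypothesis~(b).
Suppose first that it takes a step from an idle path.
No edge enters the idle path, and the only edge that leaves it leads home.
So the route spends that entire epoch in the idle path.
It uses the light self-loop of the leader at least $E-T\geq\kappa$ times.

Otherwise, the path containing the route keeps its position at each change of
epoch.
Give the node at distance~$a$ from the entry in position~$p$ the level
$(p-1)(T+1)+a$, and give~$z$ the level $q(T+1)=\kappa$.
The route starts at level~$0$.
Its heavy edges are self-loops, and each light edge raises the level by at
most~$1$.
So it has at least $\kappa$ light edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $N=n-1$ and use the trivial clustering.
The core consists of the self-loop at~$z$ and of Wielandt's extremal
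digraph~\cite{Wie50} on $\IZ/N\IZ$, whose edges are $(0,2)$ and all $(i,i+1)$.
The latter has cycles of lengths $N$ and $N-1$, so it is aperiodic.
Let $u_t=-t\bmod N$.
In $G(t)$, every node other than~$z$ has a heavy edge to~$u_{t-1}$, and its
remaining core edges are light.
In addition, the node $u_t-1$ has a light edge to~$z$.
These digraphs are $z$-coordinated, and hypothesis~(a) of
Lemma~\ref{lem:slow} holds with $Q=1$.

A route as in hypothesis~(b) has only light edges.
Its offset $i_s-u_s\in\IZ/N\IZ$ starts at~$0$.
The offset is unchanged by the edges $(i,i+1)$ and grows by~$1$ along the edge
$(0,2)$.
To move to~$z$, the route needs the offset~$-1$, so it uses $(0,2)$ at least
$N-1$ times.
Consecutive uses are at least $N-1$ steps apart.
Counting the edge to~$z$, the route has at least $(N-2)(N-1)+2=n^2-5n+8$ edges.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For coordinated communication digraphs, aperiodicity is needed in the terminal
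components of the core.
Elsewhere it can be replaced by a condition on pairs of leaders, which is exact
for settings with bounded delays.
For synchronous coordinated settings with aperiodic leaders, the worst-case
exponent of the minimal confidence is $n^2-O(n)$.

Three questions remain open.
Theorem~\ref{thm:red} does not cover cores with a terminal component that is
not aperiodic.
If some leader lies on no cycle, our criteria are sufficient for synchronous
settings, but our proof of their necessity uses delays.
Finally, when some leaders are not aperiodic, Theorems~\ref{thm:coord}
and~\ref{thm:fixed} give exponential convergence without an explicit rate.

\end{document}
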